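# Least Favorable Dependence for Bayes Multiple Decision Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns $M$ simultaneous binary decisions based on observations whose null and alternative marginal distributions are given, but which may be dependent. We ask by how much dependence can raise the Bayes risk above its value under independence, and answer this for the three pairs of loss functions of Wu and Peña (2011). For a weighted sum of the false discovery and missed discovery proportions, the largest possible factor is $1$ if only the nulls are dependent, $9/8$ if only the alternatives are dependent, and $4/3$ under arbitrary dependence. With the false nondiscovery proportion as Type II loss, the factors are $9/8$, $9/8$ and $4/3$. The bounds hold up to a vanishing remainder, uniformly in the marginals, and are met by rules that do not know the dependence. All are sharp, and $9/8$ is already sharp for frailty models. Under a false discovery rate constraint, the optimal rule retains at least three quarters of the power available under independence, and we find the sharp curves behind this fraction. For given marginals, we express the worst-case risk as a linear program and give an asymptotically minimax rule against dependent alternatives. We also compute the worst-case power when the false discovery proportion must be controlled with high probability.

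**Keywords:** Bayes risk, Comparison of experiments, False discovery rate, Frailty, Least favorable model, Minimax rule, Missed discovery rate.

## 1. Introduction

In a high-throughput experiment, the behavior of one gene is usually easier to model than the joint behavior of thousands. Suppose that the distribution of each observation is known under its null and under its alternative. These marginals determine how well one can decide when the observations are independent. It is natural to ask how far this benchmark can be trusted when they are not.

Wu and Peña (2011) derived the Bayes multiple decision function (BMDF) for losses built from the false discovery proportion (FDP), the missed discovery proportion (MDP) and the false nondiscovery proportion (FNP). Their dependent model has an unusual feature. The marginals are held fixed and the nulls stay independent, while the alternatives are coupled through a frailty. Does such a coupling help or hurt the BMDF, and by how much?

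For a loss that counts errors, dependence cannot hurt, since a coordinatewise rule has the same risk under every coupling. The FDP behaves differently. It is concave in the number of false discoveries and convex in the number of true discoveries, so fluctuations among the alternatives are costly. On the other hand, the BMDF can detect an unfavorable fluctuation and abstain. We show that these two effects balance at the constants in Table 1.

| Loss pair | Nulls dependent | Alternatives dependent | Arbitrary dependence |
|---|---|---|---|
| (FP, FN) | 1 | 1 | 1 |
| (FDP, MDP) | 1 | 9/8 | 4/3 |
| (FDP, FNP) | 9/8 | 9/8 | 4/3 |

*Table 1. Largest limiting ratio of the Bayes risk to the Bayes risk under independence with the same marginals. FP and FN are the false positive and false negative proportions.*

The second row reverses the familiar picture. For validity of the procedure of Benjamini and Hochberg (1995), abbreviated BH, it is mainly the dependence among the nulls that matters (Benjamini and Yekutieli 2001; Su 2018). For the optimal (FDP, MDP) risk, dependence among the nulls alone is harmless, whereas dependence among the alternatives is not.

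Optimal trade-offs under independence were studied by Genovese and Wasserman (2002) and Sun and Cai (2007). Nie and Wu (2023) determined the limiting trade-off over all compound rules, and theirs is the closest earlier work. Our Proposition 2 is a finite-sample version of their converse that allows unequal marginals. Heller and Rosset (2021) characterized optimal rules for a given dependent model and found numerically that dependence can add much power; see Hall and Jin (2010) for a similar effect in detection. Worst-case studies have mostly addressed the errors of a fixed procedure, as in Finner, Dickhaus and Roters (2007), Roquain and Villers (2011), Lei (2026), and Lyu and Wang (2026). We know of no earlier sharp comparison of the *optimal* risks with and without independence. The question is similar in spirit to the price of correlations of Agrawal et al. (2012). Our constant $4/3$ comes from the same scalar inequality, $y-y^2\le1/4$, as that of Roughgarden and Tardos (2002).

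The paper proceeds as follows. Section 2 describes the models and losses. Section 3 proves the bounds of Table 1 and their counterparts under a false discovery rate (FDR) constraint. Section 4 shows that they are sharp. Section 5 finds the exact worst case for given marginals and examines the BH procedure. Section 6 has some closing remarks.

## 2. Decision-Theoretic Setting

### 2.1 Dependence Classes

Let $\theta_1,\dots,\theta_M$ be independent Bernoulli variables with means $\pi_m\in(0,1)$, where $\theta_m=1$ marks an alternative. Put $N=\sum_m\theta_m$ and $s=EN$. The observation $X_m$ takes values in a standard Borel space, on which two distributions $Q_{m0}$ and $Q_{m1}$ are given. A *model* is a family $Q=(Q_{\boldsymbol\theta})$ of joint distributions of $\mathbf X=(X_1,\dots,X_M)$ such that the $m$th marginal of $Q_{\boldsymbol\theta}$ is $Q_{m\theta_m}$. Composite hypotheses with independent priors on nuisance parameters are covered by integrating those parameters out.

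We consider three convex classes of models.

- $\mathcal Q_{\rm all}$ contains all models.
- $\mathcal Q_{\rm alt}$ contains those in which, given $\boldsymbol\theta$, the null observations are mutually independent and independent of the vector of alternative observations.
- $\mathcal Q_{\rm null}$ is defined likewise, with nulls and alternatives interchanged.

Each class contains the independent model $Q^\perp$. The symbol $\bullet$ stands for any of the three subscripts. The frailty models are the members of $\mathcal Q_{\rm alt}$ in which, given a positive random variable $Z$, the alternatives are independent with survival functions $\breve Q_m((t,\infty))^Z$, for some baseline distributions $\breve Q_m$.

A problem is *homogeneous* if $(\pi_m,Q_{m0},Q_{m1})=(\pi,Q_0,Q_1)$ for all $m$ and $M$. In that case we write $\kappa=(1-\pi)/\pi$.

### 2.2 Losses and Risks

For an action $\mathbf a\in\{0,1\}^M$, let $V$ and $S$ be the numbers of rejected nulls and alternatives. Let $T$ and $U$ be the numbers of unrejected alternatives and nulls, and put $R=V+S$. With the convention $0/0=0$,
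$$
\mathrm{FP}=\frac VM,\quad \mathrm{FN}=\frac TM,\quad \mathrm{FDP}=\frac VR,\quad \mathrm{MDP}=\frac TN,\quad \mathrm{FNP}=\frac T{T+U}.
$$
A pair $(L_0,L_1)$ and costs $C_0,C_1>0$ define the loss $C_0L_0+C_1L_1$. The Bayes risk of a possibly randomized rule $\delta$ is $r(\delta,Q)$, and that of the BMDF is $r(Q)=\inf_\delta r(\delta,Q)$. The FDR of a rule is $E\,\mathrm{FDP}$ and its *power* is $1-E\,\mathrm{MDP}$. Both expectations include the prior. We will often use
$$
\max\{|\mathrm{MDP}-(1-S/s)|,\ |\mathrm{MDP}-T/s|\}\le|N/s-1|,\qquad E|N/s-1|\le s^{-1/2}. \tag{1}
$$

A *separable* rule $\phi$ rejects coordinate $m$ with probability $\phi_m(X_m)$, using independent coins. The means of its counts $V,S,T,U$ do not depend on the model. Under $\mathcal Q_{\rm alt}$, each of its counts $V$ and $U$ is a sum of independent Bernoulli variables. Under $\mathcal Q_{\rm null}$ the same holds for $S$ and $T$.

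## 3. Bounds on the Bayes Risk

### 3.1 The FDP and MDP Pair

For this pair we normalize $C_1=1$ and write $C_0=\lambda$. The value $\lambda=0$ is allowed in this subsection. For $x,y\ge0$ define
$$
\ell(x,y)=\frac{\lambda x}{x+y}+1-y,\qquad g(x,y)=\min\{1,\ell(x,y)\}.
$$
Here $x$ and $y$ play the roles of $V/s$ and $S/s$, and the cap at $1$ reflects the option of rejecting nothing.

A random pair $(\xi,\eta)\in[0,\infty)\times[0,1]$ with finite mean is said to be of type *all*. It is of type *alt* if in addition $\xi$ is constant, and of type *null* if $\eta$ is constant. Put $K_{\rm null}=1$, $K_{\rm alt}=9/8$, $K_{\rm all}=4/3$, and
$$
\Psi_{\rm null}(y)=y,\qquad \Psi_{\rm alt}(y)=\frac{y(3+y)}4,\qquad \Psi_{\rm all}(y)=1-\frac{2(1-y)}{1+\sqrt{1-y}} .
$$
With $q=\sqrt{1-y}$ one has $\Psi_{\rm all}'(y)=(2+q)/(1+q)^2$. Thus each $\Psi_\bullet$ is convex on $[0,1]$, fixes $0$ and $1$, and has derivative in $[3/4,2]$. In particular, $3y/4\le\Psi_\bullet(y)\le y$.

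**Proposition 1.** *(a) The function $g$ is continuous, nondecreasing and concave in $x$, and nonincreasing and $2$-Lipschitz in $y$. For $x>0$,*
$$g(x',y)\le g(x,y)+\sqrt{\lambda/x}\,(x'-x)_+ .$$
*(b) If $(\xi,\eta)$ is of type $\bullet$ and has mean $(x,y)$, then*
$$
Eg(\xi,\eta)\le\Gamma_\bullet(x,y):=\min\Big\{K_\bullet\, g(x,y),\ \frac{\lambda x}{x+y}+1-\Psi_\bullet(y)\Big\}.
$$

**Proof:** (a) Continuity, monotonicity and concavity are immediate, as is the Lipschitz bound at $x=0$. Where $\ell<1$ and $x>0$, we have $\lambda x<y(x+y)\le(x+y)^2$. There $|\partial_y\ell|=1+\lambda x/(x+y)^2\le2$ and $\partial_x\ell\le\lambda/(x+y)\le\sqrt{\lambda/x}$. With concavity in $x$, this gives the remaining claims.

(b) We may assume $\ell(x,y)<1$, since otherwise both bounds are at least $1$. Type *null* is Jensen's inequality.

*Type alt.* If $\lambda x=0$, then $g(x,\cdot)$ is linear and there is nothing to prove. Otherwise let $b\in(0,y)$ solve $b(b+x)=\lambda x$. Then
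$$
1-\ell(x,\eta)=(\eta-b)\Big(1+\frac b{x+\eta}\Big),\qquad\text{so}\qquad 1-g(x,\eta)\ge(\eta-b)\Big(1+\frac b{x+1}\Big).
$$
Taking expectations gives
$$
Eg(x,\eta)-\ell(x,y)\le\frac{b(y-b)(1-y)}{(x+y)(1+x)}\le\frac{b(y-b)(1-y)}{x+y}. \tag{2}
$$
The right side is at most $y(1-y)/4$, which is the second bound. For the first, note that $(x+y)\ell(x,y)\ge b^2+y(1-y)$. By (2), it suffices to show that
$$
b^2+y(1-y)-8b(y-b)(1-y)=(9-8y)b^2-8y(1-y)b+y(1-y)\ge0 .
$$
This holds because the discriminant in $b$ is $-4y(1-y)(4y-3)^2$.

*Type all.* Put $A=\lambda\xi/(1+\xi)$. We claim that
$$g(\xi,\eta)\le\tfrac43(1-\eta+A).$$
If $A\ge\eta^2$, the right side is at least $1$. If $A<\eta^2$, use $\ell(\xi,\eta)\le1-\eta+A/\eta$. The inequality $1-\eta+A/\eta\le\frac43(1-\eta+A)$ is linear in $A$, and it holds at $A=0$ and at $A=\eta^2$. This proves the claim. Jensen's inequality gives $EA\le\lambda x/(1+x)\le\lambda x/(x+y)$, and the first bound follows.

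For the second bound, let $\psi=\min\{1,\eta/y\}$. Then $\psi\,\xi/(\xi+\eta)\le\xi/(\xi+y)$, so
$$
g(\xi,\eta)\le\psi\,\ell(\xi,\eta)+1-\psi\le\frac{\lambda\xi}{\xi+y}+1-\min\{\eta,\eta^2/y\}.
$$
The first term is concave in $\xi$. Let $b=1-\sqrt{1-y}$. The line $\eta\mapsto(2b\eta-b^2)/y$ is tangent to $\eta^2/y$, is negative at $0$, and equals $1$ at $1$. It therefore lies below $\min\{\eta,\eta^2/y\}$ on $[0,1]$. Its value at $y$ is $\Psi_{\rm all}(y)$, and taking expectations completes the proof. $\square$

We next describe the independent benchmark. For a separable rule, let $x(\phi)=EV/s$ and $y(\phi)=ES/s$. With $p_m=P(\theta_m=1\mid X_m)$, define for $x,c\ge0$
$$
F(x)=\max\{y(\phi):x(\phi)\le x\},\qquad H(c)=\max_\phi\{y(\phi)-cx(\phi)\}=\frac1s\sum_mE\big(p_m-c(1-p_m)\big)_+ .
$$
By the Neyman–Pearson lemma the maxima are attained, $F$ is continuous, concave and nondecreasing, and
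$$F(x)=\inf_{c\ge0}\{H(c)+cx\}. \tag{3}$$
We call $F$ the *power curve* of the marginals, and put
$$\rho=\min_{x\ge0}g(x,F(x)).$$
For a given model and action, let $(\hat x(\mathbf a),\hat y(\mathbf a))=E[(V,S)/s\mid\mathbf X]$. Since $R$ is determined by $\mathbf a$, the posterior mean of the FDP is exactly $\hat x/(\hat x+\hat y)$.

**Proposition 2.** *Under $Q^\perp$ there is a random variable $\Delta\ge0$ with $E\Delta\le4/\sqrt s$ such that $\hat y(\mathbf a)\le F(\hat x(\mathbf a))+\Delta$ for every $\mathbf a$. Consequently $r(Q^\perp)\ge\rho-9/\sqrt s$.*

**Proof:** Under $Q^\perp$ we have $P(\theta_m=1\mid\mathbf X)=p_m$. Hence, for every action,
$$\hat y-c\hat x\le\hat H(c):=s^{-1}\sum_m(p_m-c(1-p_m))_+.$$
By (3), the stated inequality holds with $\Delta=\sup_{c\ge0}|\hat H(c)-H(c)|$.

To bound $E\Delta$, take independent uniform variables $\zeta_m$ on $(0,1)$. Set $W_m=\zeta_mp_m/(1-p_m)\in[0,\infty]$ if $\theta_m=1$, and $W_m=0$ otherwise. Then $P(W_m>c\mid\mathbf X)=(p_m-c(1-p_m))_+$. Jensen's inequality and symmetrization with independent signs $\epsilon_m$ give
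$$
E\Delta\le\frac2s\,E\sup_{c\ge0}\Big|\sum_m\epsilon_mI(W_m>c)\Big| .
$$
Given $\boldsymbol\theta$ and the $W_m$, the sums are positions of a simple random walk with at most $N$ steps. Doob's inequality bounds the conditional mean of the supremum by $2\sqrt N$. Thus $E\Delta\le4/\sqrt s$.

By Proposition 1(a), $\ell(\hat x,\hat y)\ge\rho-2\Delta$ for every action. Together with (1), this gives the bound on $r(Q^\perp)$. $\square$

**Proposition 3.** *Let $Q\in\mathcal Q_\bullet$, $x\ge0$ and $y\in[0,1]$. Let $D$ be the rejection set of a separable rule $\phi$ attaining $F(x)$. Then some rule that rejects either $D$ or nothing, according to the value of $|D|$, has Bayes risk at most*
$$
\Gamma_\bullet(x,y)+2\,(y-F(x))_++\frac{3+\sqrt\lambda}{\sqrt s}.
$$

**Proof:** Let $V$ and $S$ be the counts of $D$, and let $(\hat\xi,\hat\eta)=E[(V,S)/s\mid|D|]$. Reject $D$ if $\ell(\hat\xi,\hat\eta)<1$, and nothing otherwise. By (1), the risk is at most $Eg(\hat\xi,\hat\eta)+s^{-1/2}$. We construct a pair $(\xi,\eta)$ of type $\bullet$ with mean $(x,y)$ such that
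$$
E(\eta-\hat\eta)_+\le(y-F(x))_++s^{-1/2},\qquad Eg(\hat\xi,\eta)\le Eg(\xi,\eta)+\sqrt{\lambda/s}. \tag{4}
$$
The result then follows from Proposition 1.

For $\mathcal Q_{\rm null}$, take $\eta=y$. The first inequality in (4) holds because $\operatorname{Var}S\le s$. For the other two classes, let $\eta_0=\min\{\hat\eta,1\}$. Its mean satisfies $y_0\ge F(x)-s^{-1/2}$, by (1) and $S\le N$. If $y\le y_0$, take $\eta=(y/y_0)\eta_0$. Otherwise take $\eta=\eta_0+(1-\eta_0)(y-y_0)/(1-y_0)$. In both cases $E(\eta-\hat\eta)_+\le(y-y_0)_+$, as required.

For $\mathcal Q_{\rm null}$ and $\mathcal Q_{\rm all}$, take $\xi=\hat\xi+x-x(\phi)$. The second inequality in (4) then holds by monotonicity. For $\mathcal Q_{\rm alt}$, take $\xi=x$. Here $\operatorname{Var}V\le sx$, so $E(\hat\xi-x)_+\le\sqrt{x/s}$, and Proposition 1(a) applies. If $x=0$, then $\hat\xi=0$ and no estimate is needed. $\square$

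### 3.2 The FDP and FNP Pair

A *table* is a probability vector $\tau=(v,\sigma,t,u)$, representing $(V,S,T,U)/M$. Define
$$
\Lambda(\tau)=C_0\frac v{v+\sigma}+C_1\frac t{t+u},\qquad G(\tau)=\min\{\Lambda(\tau),\ C_1(\sigma+t),\ C_0(v+u)\}.
$$
The last two entries are the losses from rejecting nothing and from rejecting everything.

The function $G$ is continuous on the simplex. Indeed, at a table with $v+\sigma=0$ we have $\Lambda=C_1(\sigma+t)$, and the lower limit of $\Lambda$ at that table is at least this value. The case $t+u=0$ is symmetric, and $\Lambda$ is continuous elsewhere.

**Proposition 4.** *Let $\tau$ be a random table with $\sigma+t$ equal to a constant $\pi\in(0,1)$. Then $EG(\tau)\le\frac43G(E\tau)$. If $(v,u)$ or $(\sigma,t)$ is constant, then $EG(\tau)\le\frac98G(E\tau)$.*

**Proof:** The last two entries in $G$ are constant, so it suffices to prove the bounds with $\Lambda(E\tau)$ in place of $G(E\tau)$.

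Suppose that $(v,u)$ is constant, and take $\lambda=C_0/(C_1\pi)$. Then
$$
\frac{\Lambda(\tau)}{C_1\pi}=\ell\Big(\frac v\pi,\frac\sigma\pi\Big)+h(t),\qquad h(t)=\frac1\pi\Big(\frac t{t+u}-t\Big),
$$
where $h$ is nonnegative and concave. Thus $G(\tau)/(C_1\pi)\le g(v/\pi,\sigma/\pi)+h(t)$. Proposition 1(b) and Jensen's inequality give the factor $9/8$. The case of constant $(\sigma,t)$ is symmetric.

In general, put $A=C_0v/(v+\pi)$ and $B=C_1t/(t+1-\pi)$. The function $A+B$ is concave and at most $\Lambda$, so it suffices to show that $G\le\frac43(A+B)$ at each table. Fix a table with $G>0$ and scale the costs so that $G=1$. We may assume $A,B<1$.

Since $C_1\pi\ge1$, we have $t/(t+1-\pi)\le B\pi$. Equivalently, $t/\pi\le B(1-\pi)/(1-B\pi)$. Hence
$$
\frac{v+\sigma}{v+\pi}\ge1-\frac t\pi\ge\frac{1-B}{1-B\pi},\qquad\text{so}\qquad C_0\frac v{v+\sigma}\le A+(1-\pi)\frac{AB}{1-B}.
$$
Symmetrically, $C_1t/(t+u)\le B+\pi AB/(1-A)$. Adding the two bounds yields
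$$
1\le\Lambda\le(1-\pi)\Big(B+\frac A{1-B}\Big)+\pi\Big(A+\frac B{1-A}\Big).
$$
One of the two brackets is at least $1$. Therefore $A\ge(1-B)^2$ or $B\ge(1-A)^2$, and in either case $A+B\ge3/4$. $\square$

### 3.3 Comparison with Independence

The following theorem holds for all marginals and all prior probabilities. In particular, it covers sparse problems.

**Theorem 1.** *Fix a loss pair and a class $\mathcal Q_\bullet$, and let $K$ be the corresponding entry of Table 1. There is a single rule $\delta$ such that*
$$
r(Q)\le r(\delta,Q)\le K\,r(Q^\perp)+\varepsilon\qquad\text{for all }Q\in\mathcal Q_\bullet .
$$
*For (FP, FN), $\varepsilon=0$. For (FDP, MDP), $\varepsilon=(15C_1+\sqrt{C_0C_1})/\sqrt s$. For (FDP, FNP), $\varepsilon$ depends only on $(M,C_0,C_1)$ and tends to $0$ as $M\to\infty$.*

**Proof:** For (FP, FN), the BMDF for $Q^\perp$ is separable, so its risk is the same under every model.

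For each of the other pairs, we fix a separable rule with rejection set $D$. Consider the finitely many rules that reject nothing, $D$, or everything according to the value of $|D|$. We show that for each $Q\in\mathcal Q_\bullet$ one of them meets the bound. The risk is affine in $Q$ and $\mathcal Q_\bullet$ is convex. The minimax theorem then provides one mixture of these rules that meets the bound for all $Q$.

For (FDP, MDP), apply Proposition 3 with $x$ attaining $\rho$ and $y=F(x)$. By Proposition 2, $K\rho\le Kr(Q^\perp)+12/\sqrt s$. Restoring the costs gives the stated $\varepsilon$.

For (FDP, FNP), let $\mathcal T$ be the convex set of mean tables of separable rules, and put $\gamma=\inf_{\mathcal T}G$. All $o(1)$ terms below depend only on $M$ and the costs.

Under $Q^\perp$, let $\hat\tau(\mathbf a)$ be the posterior mean table of $\mathbf a$. The posterior loss of $\mathbf a$ is exactly $\Lambda(\hat\tau(\mathbf a))$. For a unit vector $\omega\in\mathbb R^4$,
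$$
\max_{\mathbf a}\langle\omega,\hat\tau(\mathbf a)\rangle=\frac1M\sum_m\max\{\omega_1(1-p_m)+\omega_2p_m,\ \omega_3p_m+\omega_4(1-p_m)\}.
$$
The summands are independent, bounded by $1$, and $1$-Lipschitz in $\omega$. The mean of the right side is $\sup_{\tau\in\mathcal T}\langle\omega,\tau\rangle$. Chebyshev's inequality on a finite net of directions gives $E\max_{\mathbf a}\operatorname{dist}(\hat\tau(\mathbf a),\mathcal T)=o(1)$. Since $G\le\Lambda$ and $G$ is uniformly continuous, $r(Q^\perp)\ge\gamma-o(1)$.

Now choose a separable rule whose mean table $\tau$ satisfies $G(\tau)\le\gamma+1/M$. Under $Q$, let $\hat\tau$ be the conditional mean of its table given $|D|$. Choosing the best of the three actions gives risk $EG(\hat\tau)$.

Form $\tilde\tau$ by rescaling the pairs $(\sigma,t)$ and $(v,u)$ of $\hat\tau$ to have sums $s/M$ and $1-s/M$. A zero pair is replaced by any pair with the required sum. For $\mathcal Q_{\rm alt}$, further replace $(v,u)$ by the corresponding pair of $\tau$. For $\mathcal Q_{\rm null}$, do this with $(\sigma,t)$. The relevant counts have variance at most $M$, so $E|\tilde\tau-\hat\tau|=O(M^{-1/2})$. Proposition 4 and uniform continuity give
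$$
EG(\hat\tau)\le EG(\tilde\tau)+o(1)\le K\,G(E\tilde\tau)+o(1)\le K\gamma+o(1).\qquad\square
$$

### 3.4 Power under an FDR Constraint

Let $\beta_Q(\alpha)$ be the supremum of the power under $Q$ over all rules whose FDR under $Q$ is at most $\alpha$.

**Theorem 2.** *For every $\alpha>0$ and $Q\in\mathcal Q_\bullet$,*
$$
\beta_Q(\alpha)\ge\Psi_\bullet\big(\beta_{Q^\perp}(\alpha)\big)-\frac{21+\alpha^{-1/2}}{\sqrt s}.
$$

**Proof:** Since rules may be mixed, $\beta_Q$ is concave and nondecreasing on $[0,\infty)$. Let $\lambda$ be a supergradient at $\alpha$. Then $0\le\lambda\le1/\alpha$, and the (FDP, MDP) risk with this cost satisfies $r(Q)\ge1-\beta_Q(\alpha)+\lambda\alpha$.

Take any rule with FDR at most $\alpha$ and power $\beta$ under $Q^\perp$. Let $(\hat x,\hat y)$ be the posterior pair of its action under $Q^\perp$, and put $(x^\circ,y^\circ)=(\hat x,\hat y)/\max\{1,\hat y\}$. Concavity gives $F(x/k)\ge F(x)/k$ for $k\ge1$. Proposition 2 therefore yields $y^\circ-F(x^\circ)\le\Delta$ and $y^\circ\ge\hat y-\Delta$. By (1),
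$$
Ey^\circ\ge\beta-\frac5{\sqrt s},\qquad\text{while}\qquad E\frac{x^\circ}{x^\circ+y^\circ}\le\alpha .
$$
Apply Proposition 3 to each realization of $(x^\circ,y^\circ)$ and average. This gives
$$
r(Q)\le\lambda\alpha+1-E\Psi_\bullet(y^\circ)+\frac{11+\sqrt\lambda}{\sqrt s}.
$$
Since $\Psi_\bullet$ is convex, increasing and $2$-Lipschitz, $E\Psi_\bullet(y^\circ)\ge\Psi_\bullet(\beta)-10/\sqrt s$. Comparing the two bounds on $r(Q)$ proves the theorem. $\square$

Up to the remainder, no dependence can remove more than a quarter of the optimal power. For example, a power of $0.80$ under independence guarantees $0.76$ with dependent alternatives and $0.72$ under arbitrary dependence.

The rule in Theorem 2 may depend on $Q$, but a slightly weaker guarantee needs no such knowledge. Take a separable rule with $EV\le\alpha ER$ and $y=y(\phi)>0$, and keep its rejections with probability $\min\{1,R/ER\}$. This is essentially the U-eBH procedure of Xu and Ramdas (2023) with two-valued e-values. Under every model its FDR is at most $EV/ER\le\alpha$. With $\eta=S/s$, its power is at least
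$$(1-\alpha)E\min\{\eta,\eta^2/y\}-s^{-1/2}\ge\tfrac34(1-\alpha)y-s^{-1/2},$$
because $\min\{\eta,\eta^2/y\}\ge\eta-y/4$.

## 4. Some Extremal Models

A *latent model* for a homogeneous problem is built as follows. A variable $Z$, independent of $\boldsymbol\theta$, takes finitely many values $z$ with probabilities $w_z$. Given $Z=z$ and $\boldsymbol\theta$, the $X_m$ are independent with distributions $Q^z_{\theta_m}$, where $\sum_zw_zQ_j^z=Q_j$ for $j=0,1$. Let $\rho_z$ be the value of $\rho$ for the pair $(Q^z_0,Q^z_1)$. Revealing $Z$ cannot increase the Bayes risk. Hence, for the (FDP, MDP) pair, Proposition 2 gives
$$
r(Q)\ge\sum_zw_z\rho_z-9/\sqrt s. \tag{5}
$$

**Theorem 3.** *(a) For each entry $K>1$ of Table 1 and each $K'\in(1,K)$, there are costs, a homogeneous problem and a latent model in the corresponding class such that*
$$\liminf_{M\to\infty} r(Q)>K'\limsup_{M\to\infty} r(Q^\perp).$$
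*For (FDP, FNP), the costs may be prescribed.*

*(b) For each class, each $\beta\in(0,1)$ and each $\epsilon>0$, there are a level $\alpha>0$, a homogeneous problem and a latent model in the class such that*
$$\liminf_{M\to\infty}\beta_{Q^\perp}(\alpha)\ge\beta-\epsilon,\qquad \limsup_{M\to\infty}\beta_Q(\alpha)\le\Psi_\bullet(\beta)+\epsilon.$$

*For $\mathcal Q_{\rm alt}$, the models in both parts may be taken to be frailty models.*

**Proof:** Let $\pi\le1/2$, $\lambda\ge2$ and $b,w\in(0,1)$. Put $x_b=b^2/(\lambda-b)$, so that $\ell(x_b,b)=1$. Let the observations be binary, with $Q_0^z(\{1\})=x_z/\kappa$ and $Q_1^z(\{1\})=y_z$. With probability $w$, take $(x_z,y_z)=(x_b,b)$. With probability $1-w$, take $(x_z,y_z)=(x_b,1)$ for the class $\mathcal Q_{\rm alt}$ and $(0,1)$ for the class $\mathcal Q_{\rm all}$.

To evaluate (5), we use the level curves of $\ell$. For $\nu\in[0,1]$, the equation $\ell(x,y)=\nu$ has the nonnegative solution
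$$
b_\nu(x)=\tfrac12\Big\{1-\nu-x+\sqrt{(1-\nu+x)^2+4\lambda x}\Big\};\qquad\text{put}\quad B_\nu=\min\{1,b_\nu\}. \tag{6}
$$
The radicand has the form $(x+d)^2-e^2$ with $d>e\ge0$, so $B_\nu$ is concave and nondecreasing. For $y\in[0,1]$,
$$g(x,y)\ge\nu\iff y\le B_\nu(x). \tag{7}$$
In particular, $B_\nu(\kappa)=1$ whenever $\nu\le\bar\nu:=\min\{1,\lambda(1-\pi)\}$.

In our example $\bar\nu=1$. The power curve in state $z$ is the polygon through $(0,0)$, $(x_z,y_z)$ and $(\kappa,1)$. By concavity it lies below $B_\nu$ for $\nu=\ell(x_z,y_z)$, so $\rho_z\ge\ell(x_z,y_z)$.

Let $(x,y)$ be the mean of $(x_Z,y_Z)$, so that $y=1-w(1-b)$. Under $Q^\perp$, the rule $a_m=X_m$ has limiting power $y$ and limiting FDR $\alpha=x/(x+y)$. As $\lambda\to\infty$, we have $\lambda x_b\to b^2$, which gives the following limits.

| Class | Lower bound for $\liminf_M r(Q)$ | $\lambda\alpha$ | Upper bound for $\limsup_M r(Q^\perp)$ |
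|---|---|---|---|
| alt | $w+(1-w)b^2$ | $b^2/y$ | $1-y+b^2/y$ |
| all | $w$ | $wb^2/y$ | $1-y+wb^2/y$ |

(a) In the first row, $b=1/4$ and $w=1/3$ give risks $3/8$ and $1/3$, whose ratio is $9/8$. In the second row, $b=1/2$ and $w\to0$ give a ratio tending to $4/3$. This settles (FDP, MDP).

For (FDP, FNP), take $\lambda=C_0/(C_1\pi)$ and let $\pi\to0$. Since $\mathrm{FNP}\ge T/M=\pi T/s$, (1) shows that the lower bounds persist after multiplication by $C_1\pi$. Under $Q^\perp$, the rule $a_m=X_m$ has limiting FNP $\pi(1-y)/\{1-\pi(x+y)\}$. So the upper bounds persist in the same way, up to a factor tending to $1$. The entry for $\mathcal Q_{\rm null}$ follows by replacing $(\boldsymbol\theta,\mathbf a,C_0,C_1)$ with $(\mathbf 1-\boldsymbol\theta,\mathbf 1-\mathbf a,C_1,C_0)$.

(b) For $\mathcal Q_{\rm alt}$, take $b=\beta/2$ and $w=(1-\beta)/(1-b)$. For $\mathcal Q_{\rm all}$, take $w=\sqrt{1-\beta}$ and $b=1-w$. In both cases $y=\beta$. Discarding the rejections of the rule $a_m=X_m$ with a vanishing probability shows that $\liminf_M\beta_{Q^\perp}(\alpha)\ge\beta$.

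On the other hand, $\beta_Q(\alpha)\le1-r(Q)+\lambda\alpha$. By the table, the resulting limiting upper bounds in the two cases are
$$
(\beta-b)(1+b)+\frac\beta4=\Psi_{\rm alt}(\beta)\qquad\text{and}\qquad 1-w+\frac{w(1-w)}{1+w}=\Psi_{\rm all}(\beta).
$$
For $\mathcal Q_{\rm null}$, take $Q=Q^\perp$ with the single state $(x_\beta,\beta)$. The same bound then equals $\lambda\alpha=\beta$.

Finally, in the model for $\mathcal Q_{\rm alt}$, replace $y_z=1$ by a number slightly below $1$. All the bounds change continuously. The model is then a frailty model with frailty $-\log y_Z$ and a Bernoulli$(e^{-1})$ baseline distribution. $\square$

In failure-time terms, the extremal observation records whether a unit survives past one inspection time. A two-point frailty is thus enough to approach the constant $9/8$.

## 5. Least Favorable Dependence for Given Marginals

### 5.1 Exact Worst-Case Risk

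We now fix a homogeneous problem and the (FDP, MDP) pair with $\lambda>0$. A *curve* is a continuous, concave, nondecreasing function $f:[0,\infty)\to[0,1]$ with $f(\kappa)=1$. Write $f^*(c)=\max_x\{f(x)-cx\}$ for $c\ge0$. The function $F$ is a curve with $F^*=H$, and $B_\nu$ is a curve for each $\nu\le\bar\nu$.

We use Blackwell's (1953) theorem on dichotomies. It states that a Markov kernel maps one pair of distributions to another if and only if the power curve of the first pair dominates that of the second.

**Proposition 5.** *Let $F_z$ be finitely many curves, and let $w_z$ be probabilities summing to one. If $\sum_zw_zF_z^*\ge F^*$, there is a latent model with these probabilities whose power curve in state $z$ is at most $F_z$. If $\sum_zw_zF_z\ge F$, such a model exists in $\mathcal Q_{\rm alt}$.*

**Proof:** Let $\mu$ be uniform on $[0,\kappa]$, and let $\mu_z$ have distribution function $F_z$. By concavity, the pair $(\mu,\mu_z)$ has power curve $F_z$.

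Under the second hypothesis, Blackwell's theorem gives a kernel mapping $(\mu,\sum_zw_z\mu_z)$ to $(Q_0,Q_1)$. Let $(Q_0^z,Q_1^z)$ be the image of $(\mu,\mu_z)$. Its power curve is at most $F_z$, and $Q_0^z=Q_0$ for all $z$.

Under the first hypothesis, consider the experiment that draws $z$ with probability $w_z$, and reports it together with a draw from $\mu$ or $\mu_z$. Its function $H$ is $\sum_zw_zF_z^*$. By (3), its power curve dominates $F$. Apply Blackwell's theorem, and let $(Q_0^z,Q_1^z)$ be the image of $(\mu,\mu_z)$ under the restriction of the kernel to the label $z$. $\square$

With $\Upsilon$ ranging over random variables with values in $[0,\bar\nu]$, define
$$
\rho_{\rm alt}=\sup\{E\Upsilon:\ EB_\Upsilon(x)\ge F(x)\text{ for all }x\},\qquad
\rho_{\rm all}=\sup\{E\Upsilon:\ EB^*_\Upsilon(c)\ge F^*(c)\text{ for all }c\}.
$$
These are linear programs over distributions on an interval, with the explicit kernel (6). By (7), restricting either program to constant $\Upsilon$ gives the value $\rho$.

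Let $P_m$ be $\kappa$ times the randomized $p$-value of the likelihood ratio test based on $X_m$. It is uniform on $[0,\kappa]$ under $Q_0$ and has distribution function $F$ under $Q_1$. Let $V(x)$, $S(x)$ and $R(x)$ be the counts of the rejection set $\{m:P_m\le x\}$.

**Algorithm 1.**

1. Among the observed values $x=P_m$ with $R(x)\ge M^{3/4}$, find one that minimizes
$$\hat L(x)=\frac{\lambda sx}{R(x)}+1-\frac{R(x)}s+x .$$
2. If the minimum is below $1$, reject $\{m:P_m\le x\}$. Otherwise reject nothing.

**Theorem 4.** *As $M\to\infty$, the supremum of $r(Q)$ over $\mathcal Q_{\rm null}$, $\mathcal Q_{\rm alt}$ and $\mathcal Q_{\rm all}$ tends to $\rho$, $\rho_{\rm alt}$ and $\rho_{\rm all}$, respectively, and $r(Q^\perp)\to\rho$. Algorithm 1 has risk at most $\rho_{\rm alt}+O(M^{-1/4})$ uniformly over $\mathcal Q_{\rm alt}$. It is therefore asymptotically minimax for that class.*

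**Proof:** The claims about $\rho$ follow from Propositions 2 and 3.

For the other lower bounds, take a feasible $\Upsilon$ and round it down to a fine grid. It remains feasible, since $B_\nu$ is nonincreasing in $\nu$. Apply Proposition 5 to the curves $B_\nu$, with $Z=\Upsilon$. By (7), the value $\rho_z$ in state $z=\nu$ is at least $\nu$. Thus (5) gives $r(Q)\ge E\Upsilon-o(1)$.

Next let $Q\in\mathcal Q_{\rm alt}$, and put
$$W=\sup_{x\le\kappa}|V(x)-sx|+|N-s|.$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $EW=O(\sqrt M)$, uniformly in $Q$. Let $\eta(x)=S(x)/N$ if $N>0$, and $\eta(x)=F(x)$ otherwise. Then
$$E\eta(x)=F(x),\qquad \eta(\kappa)=1,\qquad |S(x)-s\eta(x)|\le|N-s|. \tag{8}$$
The variable $\Upsilon=\inf_{x\le\kappa}g(x,\eta(x))$ lies in $[0,\bar\nu]$, and $\eta\le B_\Upsilon$ by (7). Taking expectations shows that $\Upsilon$ is feasible, so $E\Upsilon\le\rho_{\rm alt}$.

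Put $e=\lambda WM^{-3/4}+(W+M^{3/4})/s$. If $R(x)\ge M^{3/4}$, then by (1) and (8) both $\hat L(x)$ and $\ell(x,\eta(x))$ are within $e$ of the realized loss at threshold $x$. If $R(x)<M^{3/4}$, then $\ell(x,\eta(x))\ge1-e$. Also, $\hat L$ increases between consecutive observed values. Hence the loss of Algorithm 1 is at most $\Upsilon+3e$, and $Ee=O(M^{-1/4})$.

Finally let $Q\in\mathcal Q_{\rm all}$, and put
$$\Upsilon=\min\Big\{\bar\nu,\ \min_{\mathbf a}g\big(\hat x(\mathbf a),\min\{\hat y(\mathbf a),1\}\big)\Big\}.$$
The pair $(\hat x(\mathbf 1),\hat y(\mathbf 1))$ tends to $(\kappa,1)$ in mean, uniformly in $Q$, and $g(\kappa,1)=\bar\nu$. So the truncation at $\bar\nu$ changes the expectation by $o(1)$, and (1) gives $r(Q)\le E\Upsilon+o(1)$. By (7), every action satisfies
$$\hat y(\mathbf a)-c\hat x(\mathbf a)\le B_\Upsilon^*(c)+(\hat y(\mathbf 1)-1)_+ .$$
Apply this to the separable rule attaining $H(c)$ and take expectations, to obtain $F^*(c)\le EB^*_\Upsilon(c)+s^{-1/2}$. The map $\nu\mapsto B^*_\nu(c)$ is continuous. Therefore every weak limit point of the laws of $\Upsilon$ is feasible, and $\limsup_M\sup_Qr(Q)\le\rho_{\rm all}$. $\square$

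**Corollary.** *Let $x_1=\min\{x:F(x)=1\}$. Then $\rho_{\rm alt}=\rho$ if and only if $\rho=1-F(0)$ or $\rho=\lambda x_1/(1+x_1)$.*

**Proof:** The fixed thresholds $0$ and $x_1$ have limiting risks $1-F(0)$ and $\lambda x_1/(1+x_1)$, uniformly over $\mathcal Q_{\rm alt}$. This proves sufficiency.

Otherwise $\rho$ is strictly below both values, and so $0<\rho<\bar\nu$. On $[0,\kappa]$ we have $b_\rho\ge F$, with equality only on a compact subset of $(0,x_1)$. Choose an open neighborhood $O$ of that subset on which $x$ is bounded away from $0$ and $b_\rho$ is bounded above by a constant less than $1$.

By (6), $|\partial_\nu b_\nu|\le1$, and $\partial^2_\nu b_\nu$ is bounded below by a positive constant on $O$. Let $\Upsilon=\rho+\epsilon^3\pm\epsilon$ with equal probabilities. For small $\epsilon$ and some $d>0$, we have $EB_\Upsilon\ge b_\rho+d\epsilon^2-\epsilon^3\ge F$ on $O$. Off $O$, the gap $b_\rho-F$ is bounded away from $0$, so $B_\Upsilon\ge F$ there. Hence $\rho_{\rm alt}\ge\rho+\epsilon^3$. $\square$

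For Gaussian or exponential marginals, or any other mutually absolutely continuous pair, $F(0)=0$ and $x_1=\kappa$. Independence is then least favorable only if $\rho=\bar\nu$, that is, only if a rule that ignores the data is asymptotically optimal.

### 5.2 The BH Procedure and Control of the FDP

Call a sequence of rules *FDP-valid* at level $\alpha$ if $P(\mathrm{FDP}>\alpha+\epsilon)\to0$ for every $\epsilon>0$. Under independence, Nie and Wu (2023) showed that the BH procedure at level $\alpha/(1-\pi)$ is optimal for this kind of control. We show that it is maximin against dependent alternatives, and that no analogue of Theorem 2 holds.

**Theorem 5.** *Let $0<\alpha<1-\pi$ and $c=(1-\alpha)/\alpha$. Suppose that $F(1/c)<1$, and put*
$$
w(c)=\sup_{0\le x<1/c}\frac{F(x)-cx}{1-cx}.
$$
*(a) Run the BH procedure at level $\alpha/(1-\pi)$ on the $p$-values $P_m/\kappa$, and discard its rejections if they number fewer than $M^{3/4}$. Along every sequence of models in $\mathcal Q_{\rm alt}$, this rule is FDP-valid and has power at least $w(c)-o(1)$.*

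*(b) For each $\epsilon>0$, there is a latent model in $\mathcal Q_{\rm alt}$ under which every FDP-valid sequence of rules has power at most $w(c)+\epsilon+o(1)$.*

**Proof:** (a) The BH threshold is the largest $x\le\kappa$ with $R(x)\ge sx/\alpha$. Hence $\mathrm{FDP}\le\alpha+WM^{-3/4}$, which gives validity.

Fix $x<1/c$ and $d\in(cx,1)$. By (8), on the event $\eta(x)>d$,
$$R(x)\ge sx/\alpha+s(d-cx)-W.$$
Outside an event of vanishing probability, the rule then rejects all of $\{m:P_m\le x\}$. Its power is thus at least
$$
E[\eta(x)I(\eta(x)>d)]-o(1)\ge\frac{F(x)-d}{1-d}-o(1).
$$
Let $d\downarrow cx$ and take the supremum over $x$.

(b) Choose $x_0<1/c$ with $F(x_0)<cx_0$. For $c'<c$ close to $c$, concavity gives $F(x)<c'x$ for all $x\ge x_0$. The suprema defining $w(c')$ and $w(c)$ may then be restricted to $[0,x_0]$, so $w(c')\to w(c)$ as $c'\uparrow c$. Fix such a $c'>1/\kappa$ with $w'=w(c')\le w(c)+\epsilon$. By the definition of $w'$,
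$$F(x)\le w'+(1-w')\min\{c'x,1\}.$$

Proposition 5 gives a latent model in $\mathcal Q_{\rm alt}$ with a state of probability $1-w'$ whose power curve is at most $c'x$. In that state $H(c')=0$, so each posterior null probability, given $\mathbf X$ and $Z$, is at least $\alpha'=1/(1+c')>\alpha$. Every nonempty rejection set then has conditional mean FDP at least $\alpha'$. With $d=(\alpha'-\alpha)/2$, its FDP exceeds $\alpha+d$ with conditional probability at least $d$.

An FDP-valid sequence must therefore reject nothing in that state, with probability tending to one. Its power is at most $w'+o(1)$. $\square$

As an illustration, let $\beta\in(0,1)$ and $c_1>c$, and let $F$ be the polygon through $(0,0)$, $(\beta/c_1,\beta)$ and $(\kappa,1)$. Under independence the BH procedure has limiting power at least $\beta$. However,
$$w(c)=\frac{\beta(c_1-c)}{c_1-\beta c}\longrightarrow0\qquad\text{as }c_1\downarrow c .$$
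Dependent alternatives can thus remove nearly all of the power when the FDP is controlled with high probability, but at most a quarter of it when the FDP is controlled in expectation.

## 6. Concluding Remarks

For all three loss pairs, a calculation under independence bounds the optimal risk under any dependence to within a factor of $4/3$, up to a vanishing remainder. In the frailty model of Wu and Peña (2011) the sharp factor is $9/8$. These bounds require only the marginals and the prior, so they may be useful in planning a study before its dependence structure is known.

Table 1 reports suprema over marginals, priors and costs. For (FDP, MDP), our extremal examples have $C_0/C_1\to\infty$. For a particular homogeneous problem, Theorem 4 gives the exact value, which may be smaller. All risks here, including the FDR, are averaged over the prior.

We have not determined the exact worst case for given marginals under the (FDP, FNP) pair, nor the least favorable frailty for given continuous marginals. Dependence among the $\theta_m$ themselves is another direction for further study.
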